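\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\hb}{\widehat\beta}
\newcommand{\bb}{\bar\beta}
\newcommand{\mI}{\mathcal I}
\DeclareMathOperator{\supp}{supp}

\title{High-dimensional online learning with hard thresholding:
Non-divergent error bounds from a single invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AD-IHT algorithm of Liu, Li, Yang and Yin estimates a sparse parameter
from streaming batches. Their main theorem states that all its iterates are
sparse and obey an error bound whose constant does not grow with the number
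of batches. Their proof, like earlier analyses of decaying thresholds,
propagates sparsity and accuracy by two separate arguments. We show that one
inequality is enough. An error bound slightly stronger than theirs implies
sparsity, and it can be proved without knowing the support of the new
iterate. This gives a one-page proof of the theorem with the same tuning
constants and a smaller error constant. A few more lines give the oracle
rate for strong signals, and we recover the application to generalized
linear models.
\end{abstract}

\section{Introduction}

In a streaming problem, an estimator is updated each time a batch of data
arrives, and the batch is then discarded. In linear regression, for example,
batch $j$ consists of $n_j$ observations
\[
Y_{\mI_j}=X_{\mI_j}\beta^*+\xi_{\mI_j},
\]
where $\beta^*\in\mathbb R^p$ has $s$ nonzero entries. After $b$ batches one
hopes for an error of order $\sqrt{s\log p/N_b}$, where
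$N_b=n_1+\dots+n_b$. For the squared loss, the past can be summarized
exactly. For other losses, the summaries depend on earlier estimates, whose
errors are passed on to later batches. \citet{LLYY} control this propagation
for an iterative hard thresholding algorithm called AD-IHT. This paper gives
a simpler proof of their result.

\subsection{Related work and contribution}

\paragraph{Error bounds for streaming data}
The renewable estimator of \citet{LS} was extended to high dimensions by
\citet{LHLH}, with an error bound containing a factor $C^b$. \citet{LLYY}
remove this factor by expanding each past loss at its own estimate and
keeping the gradient term. \citet{GPGL} obtain a non-divergent bound for the
exact $\ell_1$-penalized minimizer of the same surrogate loss; their theorem
does not address iterates or $\ell_0$ sparsity. \citet{YS} study online hard
thresholding for the squared loss. As in \citet{BD} and \citet{JTK}, their
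algorithm keeps a fixed number of coordinates and is sparse by construction.
These results concern other estimators, and we know of no proof of the
AD-IHT theorem besides the original.

\paragraph{Sparsity under a decaying threshold}
AD-IHT keeps every coordinate above a threshold, so its sparsity has to be
proved. The established method is an induction with two hypotheses, one on
the support and one on the error. It is used by \citet{JJL} under mutual
coherence, by \citet{Nd} under restricted isometry, and by \citet{LLYY}. In
the last two works, each update is estimated twice. An estimate on a
hypothetical set of false positives bounds the support by contradiction, and
a second estimate on the actual support bounds the error.

\begin{mdframed}[linewidth=0.5pt]
\itshape\textbf{Question:} Can one induction hypothesis, and one estimate of
the update, give both sparsity and accuracy?
\end{mdframed}

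\paragraph{Main contributions}
They can. At threshold $\lambda$, each false positive adds at least
$\lambda^2$ to the squared error. An error below $\sqrt k\,\lambda$
therefore leaves room for fewer than $k$ false positives. For the same
reason, it suffices to check this error bound on the true support together
with at most $k$ false positives, where restricted convexity is available.

The error bound of \citet{LLYY} is too weak to be used in this way: it
leaves room for more false positives than their assumptions cover. We show
that the smaller radius $\sqrt k\,\lambda$, with $k$ the number they do
cover, is preserved by the algorithm for every admissible step size. The
sparsity induction then disappears. Their separate treatment of the first
two batches is also unnecessary, so the update is estimated once in place of
six times. The whole proof is Section~\ref{sec:proof1}, and it uses no
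outside result beyond the mean value inequality.

The algorithm, the assumptions and the decomposition \eqref{eq:decomp} of
the update are due to \citet{LLYY}. Counting coordinates above the threshold
by their Euclidean norm, and refining the rate at a fixed threshold, are
ideas found there and in \citet{Nd}. Our contribution is the single
invariant \eqref{eq:inv} and the way it is verified. We also derive the
sharper bound and the generalized linear model (GLM) results of
\citet{LLYY}; for the latter we follow their verification of the
assumptions. Remark~\ref{rem:floor} corrects one inequality sign in their
statement of the main theorem.

\subsection{Notation}
For $v\in\mathbb R^p$ and $J\subseteq[p]=\{1,\dots,p\}$, the vector $v_J$
equals $v$ on $J$ and zero elsewhere. We write $\|v\|_2$ and $\|v\|_\infty$
for the usual norms, $\supp(v)$ for the support, and $\|v\|_0$ for its size.
The symbols $\vee$ and $\triangle$ denote maximum and symmetric difference.

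\section{Methodology}

\subsection{Preliminary}
Batch $j$ has size $n_j$ and a twice-differentiable loss
$f_j:\mathbb R^p\to\mathbb R$. The target $\bb$ has support $S$ with
$|S|\le s$, where $s\in[p]$. A \emph{false positive} of a vector $x$ is an
index in $\supp(x)\setminus S$. The cumulative score and the Taylor
remainder are
\[
G_b=\sum_{j\le b}\nabla f_j(\bb),\qquad
\Upsilon_j(\gamma)=\nabla f_j(\bb)-\nabla f_j(\gamma)
-\nabla^2f_j(\gamma)(\bb-\gamma).
\]

\subsection{The algorithm}
Given the earlier outputs $\hb^{(1)},\dots,\hb^{(b-1)}$ and a step size
$\eta_b$, the gradient step in batch $b$ is
\[
\Psi_b(\beta)=\beta-\eta_b\Big[\nabla f_b(\beta)+\sum_{j<b}
\big\{\nabla f_j(\hb^{(j)})+\nabla^2f_j(\hb^{(j)})(\beta-\hb^{(j)})\big\}\Big].
\]
Fix a decay rate $\kappa\in(0,1)$, an initial threshold $\lambda^{(b,0)}>0$
and a floor $\lambda_b>0$, which \citet{LLYY} denote by
$\lambda_\beta^{(b,\infty)}$. Starting from $\hb^{(b,0)}=0$, AD-IHT iterates
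\[
\lambda^{(b,t+1)}=\kappa\lambda^{(b,t)}\vee\lambda_b,\qquad
\hb^{(b,t+1)}=\mathcal T_{\lambda^{(b,t+1)}}\big(\Psi_b(\hb^{(b,t)})\big),
\]
where $\mathcal T_\lambda$ sets to zero the entries of absolute value below
$\lambda$. For a constant $C_1\ge0$, the output $\hb^{(b)}$ is the first
iterate with
\begin{equation}\label{eq:stop}
\kappa^t\lambda^{(b,0)}\le\kappa^{C_1\log N_b}\lambda_b .
\end{equation}
In particular, $\lambda^{(b,t)}\le\lambda_b$ when the algorithm stops.

\section{Non-asymptotic theory}

\subsection{General results}
Fix $0<m\le M$ and $\kappa\in(\frac M{m+M},1)$, and put
\[
q=\frac{M}{\kappa(m+M)}\in\Big(\frac12,1\Big),\qquad c=\frac{1+q}{1-q}>3 .
\]
In this notation, the constants of \citet{LLYY} are
\[
C_s=c^2,\qquad C_e=c+1,\qquad C_\beta=\frac{8c}{m+M},\qquad
C_p=\frac{4C_e^2C_\beta}{m+M},
\]
and their assumptions are as follows.

\begin{assumption}[Restricted convexity and smoothness]\label{as:rss}
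For all $j$, if $\|\beta\|_0$ and $|J|$ are at most $(2C_s+1)s$, the
eigenvalues of the $J\times J$ block of $\nabla^2f_j(\beta)$ lie in
$[mn_j,Mn_j]$.
\end{assumption}

\begin{assumption}[Taylor remainder]\label{as:rgs}
For all $j$, we have $\|\Upsilon_j(\gamma)_J\|_2\le L_j\|\gamma-\bb\|_2^2$
whenever $|J|\le(C_s+2)s$, $\|\gamma\|_0\le(C_s+1)s$ and
$\|\gamma-\bb\|_2\le C_e\sqrt s\,\lambda_j$.
\end{assumption}

\begin{assumption}[Accumulated error]\label{as:acc}
There are positive numbers $\alpha_b\ge\|G_b\|_\infty$ such that
$C_p\sum_{j<b}sL_j\alpha_j^2/N_j^2\le\sqrt s\,\alpha_b$ for all $b$.
\end{assumption}

\begin{theorem}[General batch]\label{th:main}
Suppose Assumptions \ref{as:rss}--\ref{as:acc} hold and, for every $b\ge1$,
\begin{equation}\label{eq:tuning}
\frac1{(m+M)N_b}\le\eta_b\le\frac2{(m+M)N_b},\qquad
\lambda^{(b,0)}\ge\frac{\|\bb\|_2}{2\sqrt s},\qquad
\lambda_b=C_\beta\frac{\alpha_b}{N_b}.
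\end{equation}
Let $k=\lfloor C_ss\rfloor$. Then for all $b\ge1$ and $t\ge0$,
\begin{equation}\label{eq:inv}
\|\hb^{(b,t)}-\bb\|_2<\sqrt k\,\lambda^{(b,t)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:res}
\|\hb^{(b,t)}-\bb\|_2\le(C_e-1)\sqrt s\,\lambda^{(b,t)},\qquad
\|\hb^{(b,t)}\|_0\le(1+C_s)s .
\end{equation}
\end{theorem}

This is Theorem 1 of \citet{LLYY}, including their Proposition 1, with
$C_e-1$ in place of $C_e$ in the conclusion. The output of batch $b$ thus
has error at most $cC_\beta\sqrt s\,\alpha_b/N_b$, with a constant that does
not depend on $b$.

\begin{remark}[Larger floors]\label{rem:floor}
Theorem 1 of \citet{LLYY} is printed with
$\lambda_b\ge C_\beta\alpha_b/N_b$, while its proof and its applications use
equality. Since $\alpha_b$ is only an upper bound on the score,
Theorem~\ref{th:main} covers any larger floors for which
Assumption~\ref{as:acc} holds with $\alpha_b=N_b\lambda_b/C_\beta$.

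With no such link between the floors, the statement is false. Take
$p=s=n_j=1$, $\bb=\pi$, $f_1'(\beta)=2(\beta-\pi)+\sin\beta$, and
$f_j'(\beta)=2(\beta-\pi)$ for $j\ge2$. The assumptions hold with $m=1$,
$M=3$, $L_j=1/2$ and $\alpha_j=\alpha$, for every small $\alpha>0$. The
choices $\eta_1=1/2$ and $\lambda^{(1,0)}=\lambda_1=4$ give $\hb^{(1)}=0$.
With $\eta_2=1/5$, the map $\Psi_2$ is then constant and equal to $4\pi/5$.
Every iterate of batch 2 has error at least $\pi/5$, although
$\lambda_2=C_\beta\alpha/2$ can be arbitrarily small.
\end{remark}

To state the sharper bound, let $\theta_b\ge\|(G_b)_S\|_2$ and define
\[
r_b=C_e^2s\sum_{j<b}L_j\lambda_j^2,\qquad
s_b=\big|\{i\in S:|\bb_i|<4c\lambda_b\}\big| .
\]
Here $r_b$ bounds the error inherited from earlier batches, and $s_b$ counts
the signals that are still \emph{weak}. Under \eqref{eq:tuning}, the
inequality for the sum in Assumption~\ref{as:acc} reads
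\begin{equation}\label{eq:acc}
r_b\le2c\sqrt s\,\alpha_b .
\end{equation}

\begin{theorem}[Sharper bound]\label{th:sharp}
Under the conditions of Theorem~\ref{th:main}, for all $b\ge1$ and $t\ge0$,
\[
\|\hb^{(b,t)}-\bb\|_2\le\sqrt k\,\kappa^t\lambda^{(b,0)}
+\frac{2\Delta_b}{1-\kappa},\qquad\text{where }
\Delta_b=\eta_b(\theta_b+r_b)+\sqrt{s_b}\,\lambda_b .
\]
\end{theorem}

The proof of Theorem 2 in \citet{LLYY} uses two conditions at the batch $b$
under study: $\min_{i\in S}|\bb_i|\ge(4c+\frac1{4c})\lambda_b$ and
$r_b\le C_e\theta_b$. They imply $s_b=0$ and
$\Delta_b\le(1+C_e)\eta_b\theta_b$. After sufficiently many iterations, as
in that proof, we obtain the oracle rate $\theta_b/N_b$.
Theorem~\ref{th:sharp} also covers the batches in which only some of the
signals are strong.

\subsection{A GLM example}
Let $p\ge2$ and let the pairs $(X_i,Y_i)$ be independent, with
$X_i\in\mathbb R^{1\times p}$. Given $X_i$, the response has density
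$\exp\{(y\zeta-g(\zeta))/a\}$ with respect to a base measure, where
$\zeta=X_i\beta^*$. We take $\bb=\beta^*$ and
$f_b(\beta)=\sum_{i\in\mI_b}\{g(X_i\beta)-Y_iX_i\beta\}$, where $\mI_b$
indexes batch $b$.

\begin{assumption}[Design and link]\label{as:glm}
We have $\mathbf E\exp(X_iv)\le\exp(K\|v\|_2^2/2)$ for all $v$, and the rows
of each batch share a covariance matrix with eigenvalues in $[K^{-1},K]$.
The function $g''$ is $C_g$-Lipschitz with values in $[U^{-1},U]$.
\end{assumption}

This is implied by Assumptions 4 and 5 of \citet{LLYY}, whose conditions on
$g$ are imposed for every vector $X_i$ and hence on the whole line. From now
on, $C$, $C_n$ and $C_N$ are sufficiently large constants depending only on
$a,K,U,C_g,\kappa$, and $C$ may change between occurrences.

\begin{theorem}[Streaming GLM]\label{th:glm}
Suppose Assumption~\ref{as:glm} holds. Tune the algorithm by
\eqref{eq:tuning} with $M=1/m=2KU$ and $\alpha_b=4\sqrt{aKUN_b\log(bp)}$.
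Assume that $n_b\ge C_n(s\log p+\log b)$ for all $b$, and that
$\sqrt{n_1}\ge C_ns(\log n_1)\log(p\vee n_1)$.
\begin{enumerate}
\item With probability at least $1-7p^{-2}$, for all $b\ge1$,
\[
\|\hb^{(b)}-\beta^*\|_2\le4cC_\beta\sqrt{aKU}\sqrt{\frac{s\log(bp)}{N_b}},
\qquad\|\hb^{(b)}\|_0\le(1+C_s)s .
\]
\item Let $C_1\ge1/\log(1/\kappa)$ and $\varrho\in(0,1)$. With probability
at least $1-\varrho-7p^{-2}$, every $b$ with
\begin{equation}\label{eq:large}
N_b\ge C_N\max\Big\{s^2(\log N_b)^2\log^3(p\vee N_b),\
\frac{\log(bp)}{\min_{i\in S}|\beta_i^*|^2}\Big\}
\end{equation}
satisfies
\[
\|\hb^{(b)}-\beta^*\|_2\le C\sqrt{\frac{s+\log(2b^2/\varrho)}{N_b}},\qquad
|\supp(\hb^{(b)})\triangle S|\le C\,\frac{s+\log(2b^2/\varrho)}{\log(bp)} .
\]
\end{enumerate}
\end{theorem}

For $\varrho=p^{-2}$, the last bound is at most $C(1+s/\log p)$, which is
$o(s)$ as $s\to\infty$. We thus recover Theorems 3 and 4 of \citet{LLYY}.

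\section{Discussion}
Hard thresholding leaves a gap between zero and the smallest retained entry.
Because of this gap, an error bound stated in units of the threshold is also
a bound on the support, and the two need not be tracked separately. The
streaming structure adds little to the argument. Apart from their sparsity,
earlier outputs enter only through $r_b$, so the first batch is the case of
an empty sum. Assumption~\ref{as:rss} is used only for the sum of the
Hessians up to the current batch, which may be useful when individual
batches are small.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof1}

Each false positive of $\hb^{(b,t)}$ has absolute value at least
$\lambda^{(b,t)}$. Hence, for any $J\subseteq[p]$,
\begin{equation}\label{eq:count}
\|(\hb^{(b,t)}-\bb)_J\|_2<\sqrt k\,\lambda^{(b,t)}\ \Longrightarrow\
\hb^{(b,t)}\text{ has fewer than $k$ false positives in }J.
\end{equation}
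Taking $J=[p]$ shows that \eqref{eq:inv} implies \eqref{eq:res}. Also
$k\ge9s$, so $c^2s<k+1\le\frac{10}9k$. Since $(1-q)c=1+q>\frac32$, we get
\begin{equation}\label{eq:budget}
(1-q)\sqrt k>\tfrac32\sqrt{\tfrac9{10}s}>\tfrac{17}{12}\sqrt s .
\end{equation}

We prove \eqref{eq:inv} by induction on $(b,t)$ in lexicographic order. For
$t=0$, the error is
$\|\bb\|_2\le2\sqrt s\,\lambda^{(b,0)}<\sqrt k\,\lambda^{(b,0)}$. For the
step from $t$ to $t+1$, write
\[
x=\hb^{(b,t)},\quad z=\Psi_b(x),\quad\lambda=\lambda^{(b,t+1)},\quad
y=\mathcal T_\lambda(z),\quad\tau=(m+M)N_b\eta_b\in[1,2].
\]
By the induction hypothesis and \eqref{eq:count}, $x$ and the outputs
$\hb^{(j)}$, $j<b$, each have fewer than $k$ false positives. Moreover,
$\kappa\|x-\bb\|_2\le\sqrt k\,\lambda$ and
$\|\hb^{(j)}-\bb\|_2\le C_e\sqrt s\,\lambda_j$.

\emph{Let $J$ consist of $S$ and any $k$ false positives of $y$, or all of
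them if there are fewer than $k$.} We bound the norm on $J$ of each term in
the identity
\begin{equation}\label{eq:decomp}
y-\bb=\underbrace{\Psi_b(x)-\Psi_b(\bb)}_{\text{contraction}}
+\underbrace{(y-z)}_{\text{thresholding}}
-\underbrace{\eta_bG_b}_{\text{score}}
+\underbrace{\eta_b\textstyle\sum_{j<b}\Upsilon_j(\hb^{(j)})}_{\text{history}} .
\end{equation}

\emph{Contraction.} The set $W=J\cup\supp(x)$ has at most $s+2k$ elements
and supports the segment from $\bb$ to $x$. On this segment, by
Assumption~\ref{as:rss}, the $W\times W$ block of the symmetric Jacobian of
$\Psi_b$ has eigenvalues in $[1-\frac{\tau M}{m+M},\,1-\frac{\tau m}{m+M}]$.
As $\tau\le2$, its norm is at most
$1-\frac{\tau m}{m+M}=1-\tau+\tau\kappa q$. Using $1-\tau\le\kappa(1-\tau)$
and the mean value inequality,
\begin{equation}\label{eq:contr}
\|(\Psi_b(x)-\Psi_b(\bb))_J\|_2\le\{1-\tau(1-q)\}\,\kappa\|x-\bb\|_2 .
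\end{equation}

\emph{Thresholding.} The vector $y-z$ vanishes on $J\setminus S$ and has
entries of size at most $\lambda$. It contributes at most
$\sqrt s\,\lambda\le\tau\sqrt s\,\lambda$.

\emph{Score.} We have $\eta_b\alpha_b=\tau\lambda_b/(8c)\le\tau\lambda/(8c)$
and $\sqrt{|J|}\le(c+1)\sqrt s\le\frac43c\sqrt s$. This term contributes at
most $\tau\sqrt s\,\lambda/6$.

\emph{History.} By Assumption~\ref{as:rgs} and \eqref{eq:acc}, this term
contributes at most
$\eta_br_b\le2c\sqrt s\,\eta_b\alpha_b\le\tau\sqrt s\,\lambda/4$.

Since $1+\frac16+\frac14=\frac{17}{12}$, adding the four bounds and using
\eqref{eq:budget} gives
\[
\|(y-\bb)_J\|_2\le\sqrt k\,\lambda
-\tau\lambda\Big\{(1-q)\sqrt k-\tfrac{17}{12}\sqrt s\Big\}<\sqrt k\,\lambda .
\]
By \eqref{eq:count}, $J$ contains fewer than $k$ false positives of $y$, so
by its definition it contains all of them. Thus $(y-\bb)_J=y-\bb$, and the
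last display is \eqref{eq:inv} at $(b,t+1)$. \qed

\section{Proof of Theorem \ref{th:sharp}}

As long as $\lambda^{(b,t)}=\kappa^t\lambda^{(b,0)}$, the claim follows from
\eqref{eq:inv}. Every later step has $\lambda=\lambda_b$. Consider such a
step in the notation of Section~\ref{sec:proof1}, where we found that $J$
supports $y-\bb$. On $J$, the two middle terms of \eqref{eq:decomp} add up
to $v-\eta_b(G_b)_S$, with
\[
v=(y-z)_S-\eta_b(G_b)_{J\setminus S}.
\]
At a false positive $i$ of $y$, we have
$|v_i|\le\eta_b\alpha_b\le\lambda_b/(4c)$ and $|y_i-\bb_i|\ge\lambda_b$. At
$i\in S$, either $v_i=0$, or $y_i=0$ and $|v_i|<\lambda_b$. Hence
$|v_i|\le|y_i-\bb_i|/(4c)$ except at the $s_b$ weak signals, where
$|v_i|\le\lambda_b$. As $1/(4c)\le1-q$ and $\tau\ge1$, \eqref{eq:decomp} and
\eqref{eq:contr} give
\[
\|y-\bb\|_2\le q\kappa\|x-\bb\|_2+(1-q)\|y-\bb\|_2+\Delta_b .
\]
Since $q>1/2$, this yields $\|y-\bb\|_2\le\kappa\|x-\bb\|_2+2\Delta_b$, and
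the claim follows by induction on $t$. \qed

\section{Proof of the GLM example}

We work on the event of Lemma~\ref{le:conc} below.

\subsection{Verification of the assumptions}
We have $\nabla^2f_j(\beta)=\sum_{i\in\mI_j}g''(X_i\beta)X_i^\top X_i$, so
part (a) of the lemma gives Assumption~\ref{as:rss}.

By Taylor's theorem, $\Upsilon_j(\gamma)=\sum_{i\in\mI_j}d_iX_i^\top$ with
$|d_i|\le\frac12C_g\{X_i(\gamma-\beta^*)\}^2$. If
$\|\gamma\|_0\le(C_s+1)s$, parts (a) and (b) give
\[
\|\Upsilon_j(\gamma)\|_\infty\le
C_gKn_j\sqrt{6K\log(pN_j)}\,\|\gamma-\beta^*\|_2^2 .
\]
So Assumption~\ref{as:rgs} holds with $L_j=Cn_j\sqrt{s\log(pN_j)}$.

For large $C_n$ we have $n_1\ge e^4$. From
$\sum_{j\le b}n_j/N_j\le\sum_{i\le N_b}1/i\le2\log N_b$ we get
\begin{equation}\label{eq:rb}
r_b\le Cs^{3/2}\sqrt{\log(pN_b)}\,\log(bp)\log N_b,\qquad
\frac{r_b}{\sqrt s\,\alpha_b}\le\frac{Cs\log(pN_b)\log N_b}{\sqrt{N_b}} .
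\end{equation}
The last expression decreases in $N_b$ on $[e^4,\infty)$, and at $N_b=n_1$
it is at most $2C/C_n$. For large $C_n$ this proves \eqref{eq:acc}, which
together with part (c) is Assumption~\ref{as:acc}.

\subsection{Proof of Theorem \ref{th:glm}}
The first assertion now follows from Theorem~\ref{th:main}. For the second,
apply Theorem~\ref{th:sharp} with $\theta_b$ from part (d) of the lemma.
Condition \eqref{eq:large} gives $s_b=0$ and, by \eqref{eq:rb},
$r_b\le C\sqrt{sN_b}$. By \eqref{eq:stop} and $\log(bp)\le N_b$, the term
$\sqrt k\,\kappa^t\lambda^{(b,0)}$ is at most
$\sqrt k\,\lambda_b/N_b\le C\sqrt{s/N_b}$ at the output. This proves the
error bound. Each index in $\supp(\hb^{(b)})\triangle S$ adds at least
$\lambda_b^2$ to the squared error, which proves the support bound. \qed

\section{Technical lemma}

\begin{lemma}[Concentration]\label{le:conc}
Under the conditions of Theorem~\ref{th:glm}, with probability at least
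$1-7p^{-2}$, the following hold for all $b$:
\begin{itemize}
\item[(a)] $\frac{n_b}{2K}\|v\|_2^2\le\sum_{i\in\mI_b}(X_iv)^2
\le2Kn_b\|v\|_2^2$ whenever $\|v\|_0\le(2C_s+1)s$;
\item[(b)] $\max_{i\in\mI_b}\|X_i\|_\infty\le\sqrt{6K\log(pN_b)}$;
\item[(c)] $\|G_b\|_\infty\le\alpha_b$.
\end{itemize}
Outside a further event of probability at most $\varrho$, for all $b$,
\begin{itemize}
\item[(d)] $\|(G_b)_S\|_2\le\theta_b:=4\sqrt{aKUN_b\{2s+\log(2b^2/\varrho)\}}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following bound \citep[Remark 5.40]{V}. For $n$ independent
sub-Gaussian vectors in $\mathbb R^d$ with a common second moment matrix,
the sample second moment matrix is within $\delta\vee\delta^2$ of it in
operator norm with probability at least $1-2e^{-u}$. Here
$\delta=C(\sqrt d+\sqrt u)/\sqrt n$, and $C$ depends only on the
sub-Gaussian norm. Apply this in batch $b$ to every set of
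$d=\min\{p,\lfloor(2C_s+1)s\rfloor\}$ coordinates, with
$u=d\log p+\log(2b^2p^2)$. For large $C_n$ we have $\delta\le1/(2K)$, so (a)
fails in batch $b$ with probability at most $(bp)^{-2}$. By the sub-Gaussian
tail bound, (b) fails in batch $b$ with probability at most
$2pn_b(pN_b)^{-3}\le2(bp)^{-2}$.

Now condition on a design satisfying (a) for all $b$. We have
$G_b=-\sum_{i\le N_b}\xi_iX_i^\top$, where the variables
$\xi_i=Y_i-g'(X_i\beta^*)$ are independent. With $\zeta=X_i\beta^*$,
\[
\log\mathbf Ee^{u\xi_i}=\{g(\zeta+au)-g(\zeta)-aug'(\zeta)\}/a\le aUu^2/2 .
\]
Hence $\mathbf P(v^\top G_b>w)\le\exp\{-w^2/(4aKUN_b)\}$ for $w>0$ and every
unit vector $v$ with $\|v\|_0\le s$. Taking the $2p$ signed coordinate
vectors, (c) fails in batch $b$ with probability at most
$2p(bp)^{-4}\le(bp)^{-2}$. The total failure probability for (a)--(c) is at
most $4\sum_b(bp)^{-2}<7p^{-2}$.

Finally, the unit sphere of $\mathbb R^S$ has a $\frac12$-net of at most
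$5^s$ points, and $\|(G_b)_S\|_2$ is at most twice the maximum of
$v^\top G_b$ over this net. So (d) fails for some $b$ with probability at
most $\sum_b5^se^{-2s}\varrho/(2b^2)\le\varrho$.
\end{proof}

\end{document}
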